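# Deterministic methods need a power of the condition number to solve symmetric nonlinear equations in twelve variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system $F(x)=0$ whose Jacobian is symmetric, bounded and uniformly nonsingular has a unique root. If the Jacobian is definite, the root can be approximated with a number of evaluations polynomial in the dimension and in the logarithm of the condition number $\kappa$. We prove that no deterministic method achieves this for indefinite systems. When the Jacobian has at least six eigenvalues of each sign, every deterministic method needs $\Omega(\kappa^{1/1332})$ evaluations in the worst case to bring the residual below half of its initial value. An evaluation returns $F$ and all its derivatives, but not its potential, and no bound on the higher derivatives is imposed. The main tool is an interpolation theorem. For the same signatures, any finite bi-Lipschitz data are values of a smooth symmetric system whose condition number is polynomial in the bi-Lipschitz constant, the number of points and the dimension. In contrast, if the Jacobian is uniformly positive on a fixed subspace and uniformly negative on its orthogonal complement, then $O(N^2\log(2N\kappa/\epsilon))$ evaluations give relative residual $\epsilon$ in $N$ variables, even when the subspace is unknown.

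**Keywords:** symmetric nonlinear equations; quasi-Newton method; secant conditions; interpolation; oracle complexity

**Mathematics Subject Classification:** 65H10, 65Y20, 90C53, 90C60

## 1. Introduction

Consider the nonlinear system

$$F(x)=0,\qquad x\in\mathbb R^N, \tag{1.1}$$

whose Jacobian $J(x)$ is symmetric. Equivalently, $F=\nabla\varphi$ for a potential $\varphi$, which is not assumed to be available.

Let $\mathcal B(\nu,\mu,L)$ be the set of symmetric $N\times N$ matrices with $\nu$ eigenvalues in $[-L,-\mu]$ and $N-\nu$ eigenvalues in $[\mu,L]$, where $0<\mu\le L$. We study the class

$$\mathcal S(\nu,\mu,L)=\{F\in C^\infty(\mathbb R^N,\mathbb R^N):\ J(x)\in\mathcal B(\nu,\mu,L)\text{ for all }x\},\qquad \kappa=L/\mu. \tag{1.2}$$

Every system in this class has exactly one root. It is also the only stationary point of the merit function

$$f(x)=\tfrac12\|F(x)\|^2. \tag{1.3}$$

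Symmetry and uniform nonsingularity are the usual hypotheses for quasi-Newton methods applied to (1.1). Li and Fukushima [2] used the identity $\nabla f=JF$ to obtain a globally and superlinearly convergent derivative-free BFGS method, and Zhou [3] developed a modified version. Zhang, Guo, Wu, Ruan and Qiu [1] combined this setting with a corrected secant equation of the type introduced by Zhang, Deng and Chen [4], and studied local superlinear convergence. These results do not bound the work needed to get near the root. Recently Su, Zhang and Zhao [5] obtained a global, dimension-free first-order complexity bound under uniform nondegeneracy, with no continuity modulus for $J$.

A main reason for storing and updating a matrix is to remove the effect of ill-conditioning, at a price that depends on $N$. This raises the following question.

*Can (1.1) be solved on the class (1.2), to relative residual $\epsilon$, with a number of evaluations polynomial in $N$ and $\log(\kappa/\epsilon)$?*

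For linear systems $N+1$ evaluations suffice. For $\nu=0$ the answer is yes, by cutting-plane methods [6]. The lower bounds we know of do not decide the indefinite case. The bound $\Omega(\kappa\log(1/\epsilon))$ for symmetric linear systems [7] requires a dimension that grows with $\kappa$. The fixed-dimensional bounds for fixed points [8] and stationary points [9] concern classes with no nonsingularity requirement.

We show that the answer is no for deterministic methods, already for $N=12$. Our results are as follows.

1. Let $6\le\nu\le N-6$. Suppose that jets at $T$ points satisfy the elementary necessary conditions of Definition 1 with constant $K$. Then they are interpolated by a member of (1.2) with $\kappa$ polynomial in $K$, $T$ and $N$ (Theorem 1). The bound does not depend on how close together the points are.
2. For the same $\nu$, every deterministic method that evaluates $F$ and its derivatives needs $\Omega(\kappa^{1/1332})$ evaluations in the worst case to bring the residual below half of its initial value (Theorem 2).
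3. Suppose that $J(x)$ is uniformly positive on a fixed unknown subspace and uniformly negative on its orthogonal complement. Then a deterministic method needs only $O(N^2\log(2N\kappa/\epsilon))$ values of $F$ (Theorem 3).

Theorem 1 is an extension theorem in the tradition of Whitney [10]. Wells [11] characterized the jets of functions with Lipschitz gradient, and Taylor, Hendrickx and Glineur [12] those of smooth strongly convex functions. In both cases the admissible Hessians form a convex set, whereas $\mathcal B(\nu,\mu,L)$ is not convex for $0<\nu<N$. Bi-Lipschitz maps can be extended by adding dimensions [13], but that construction does not produce gradients. Our construction uses the fact that an indefinite quadratic form has a noncompact isometry group. Its elements squeeze the support of a small perturbation into a thin tube without making the Hessian singular, and thin tubes in general position can be kept apart.

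Section 2 introduces the secant conditions and collects the preliminary lemmas. Section 3 constructs the interpolant. The lower bound is proved in section 4, and systems with a fixed splitting are treated in section 5. Section 6 concludes.

## 2. Secant conditions for symmetric systems

Norms are Euclidean or spectral unless stated otherwise. Suppose that numbers $\varphi^i$, vectors $p^i$ and symmetric matrices $B^i$ are given at distinct points $x^1,\dots,x^T\in\mathbb R^N$. Put

$$s^{ij}=x^j-x^i,\qquad y^{ij}=p^j-p^i,\qquad \theta^{ij}=\varphi^j-\varphi^i-\tfrac12(p^i+p^j)^Ts^{ij}. \tag{2.1}$$

The number $-6\theta^{ij}$ is the correction in the secant equation of [4], formed here for the potential. The coefficients of the correction in [1] tend to those of this expression as the step tends to zero.

**Definition 1.** Let $K\ge1$. The data are *$K$-admissible of index $\nu$* if $B^i\in\mathcal B(\nu,K^{-1},K)$ for all $i$ and, for all $i\ne j$,

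$$K^{-1}\|s^{ij}\|\le\|y^{ij}\|\le K\|s^{ij}\|, \tag{2.2}$$

$$|\theta^{ij}|\le K\|s^{ij}\|^2. \tag{2.3}$$

**Lemma 1.** (Hadamard; see [14, Theorem 5.3.10].) *A continuously differentiable map $F:\mathbb R^N\to\mathbb R^N$ with $\sup_x\|J(x)^{-1}\|<\infty$ is a diffeomorphism of $\mathbb R^N$.*

It follows that data sampled from $\nabla\varphi\in\mathcal S(\nu,K^{-1},K)$ are $K$-admissible. Indeed, both $F$ and $F^{-1}$ are $K$-Lipschitz, and

$$\theta^{ij}=\int_0^1(\tfrac12-t)\,(s^{ij})^TJ(x^i+ts^{ij})s^{ij}\,dt .$$

If the values $\varphi^i$ are not prescribed, condition (2.3) costs only a polynomial factor.

**Lemma 2.** *If $\|y^{ij}\|\le K\|s^{ij}\|$ for all $i,j$, then there are numbers $\varphi^i$ such that $|\theta^{ij}|\le KT^2\|s^{ij}\|^2$ for all $i,j$.*

*Proof.* Take a Euclidean minimum spanning tree of the points, and choose the $\varphi^i$ so that $\theta=0$ on its edges. Let $i=i_0,\dots,i_n=j$ be the path from $i$ to $j$ in the tree. By minimality, each edge of this path has length at most $d=\|s^{ij}\|$. We have

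$$\theta^{ij}=\frac12\sum_{k=1}^n\big[(p^{i_{k-1}}-p^i)+(p^{i_k}-p^j)\big]^Ts^{i_{k-1}i_k}.$$

The vector in brackets has norm at most $K(n-1)d$. Hence $|\theta^{ij}|\le Kn^2d^2/2$. □

We also need two standard facts. The logarithmic cutoff in the second is a familiar device; see, for example, [15].

**Lemma 3.** *Let $b$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. For every unit vector $n$, every $c\in\mathbb R$ and every $t>0$,*

$$\Pr(|n^Tb-c|\le t)\le t\sqrt d .$$

*Proof.* The density of $n^Tb$ is at most $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt{d/(2\pi)}$. □

**Lemma 4.** *Let $B_0,B_1\in\mathcal B(\nu,K^{-1},K)$ and $r>0$. There is $g\in C^\infty(\mathbb R^N)$ that equals $\frac12x^TB_0x$ near $0$, equals $\frac12x^TB_1x$ for $\|x\|\ge r$, and satisfies $\nabla^2g(x)\in\mathcal B(\nu,(2K)^{-1},2K)$ for all $x$.*

*Proof.* Moving the eigenvalues to $\pm1$ and rotating the eigenvectors, we obtain a smooth path $B(t)$ in $\mathcal B(\nu,K^{-1},K)$ with $B(t)=B_0$ for $t\le0$ and $B(t)=B_1$ for $t\ge1$. Set

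$$g(x)=\tfrac12x^TB(\tau(x))x,\qquad \tau(x)=1+\delta\ln(\|x\|/r),\qquad g(0)=0.$$

Since $\|\nabla\tau\|=\delta/\|x\|$ and $\|\nabla^2\tau\|=\delta/\|x\|^2$, we have $\nabla^2g(x)=B(\tau(x))+O(\delta)$ uniformly in $x\ne0$. It suffices to take $\delta>0$ small. □

## 3. Construction and properties of the interpolant

Throughout this section, $N\ge12$, $6\le\nu\le N-6$, and the data are $K$-admissible of index $\nu$. Put

$$M=\max\{2K,T,N,M_0\},$$

where $M_0\ge100$ is an absolute constant fixed in Proposition 4. The letter $C$ denotes absolute constants that do not depend on $M_0$.

We split the coordinates as

$$x=(\xi,\eta,\omega)\in\mathbb R^6\times\mathbb R^6\times\mathbb R^{N-12},$$

and use the subscripts $\xi,\eta$ for the corresponding blocks of a vector. The area of the parallelogram spanned by $a,b\in\mathbb R^6$ is written $\|a\wedge b\|$.

**Proposition 1.** *After an orthogonal change of coordinates,*

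$$\|s^{ij}_\xi\wedge y^{ij}_\eta\|\ge M^{-10}\|s^{ij}\|^2\qquad\text{for all }i\ne j. \tag{3.1}$$

*Proof.* There are at most $M^2/2$ pairs. Apply a uniformly random orthogonal transformation. By Lemma 3, the inequalities

$$\|s_\xi^{ij}\|\ge M^{-3}\|s^{ij}\|,\qquad \|y^{ij}_\eta\|\ge M^{-3}\|y^{ij}\|$$

hold for all pairs, except with probability at most $M^{-1}\sqrt N<1$. Fix such a transformation.

For each pair choose a unit vector $n^{ij}\in\mathbb R^6$ orthogonal to $s_\xi^{ij}$. Now rotate only the $\eta$ block at random. Except with probability at most $\sqrt6/(2M)<1$, all pairs satisfy $|(n^{ij})^Ty_\eta^{ij}|\ge M^{-3}\|y_\eta^{ij}\|$. The area in (3.1) is then at least $M^{-9}\|s^{ij}\|\|y^{ij}\|$, and (2.2) gives (3.1). □

We work in these coordinates from now on. Let

$$q(x)=\xi^T\eta+\tfrac12\omega^T\Lambda\omega=\tfrac12x^TQx,$$

where $\Lambda$ is diagonal, with $\nu-6$ entries $-1$ and all other diagonal entries $+1$. Thus $Q\in\mathcal B(\nu,1,1)$.

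The prescribed first-order jets of $\varphi-q$ are the affine functions

$$\ell_i(x)=\varphi^i-q(x^i)+(p^i-Qx^i)^T(x-x^i).$$

Dropping the superscripts $ij$, we have $\nabla(\ell_j-\ell_i)=y-Qs$ and $(\ell_j-\ell_i)(x^j)=\theta+\frac12(y-Qs)^Ts$. Therefore

$$\|\nabla(\ell_j-\ell_i)\|\le M\|s\|,\qquad |(\ell_j-\ell_i)(x^j)|\le M\|s\|^2,\qquad \nabla_\eta(\ell_j-\ell_i)=y_\eta-s_\xi. \tag{3.2}$$

Next we organize the points by scale. For $l\in\mathbb Z$, set

$$r_l=M^{-28l},\qquad \delta_l=M^{-24}r_l,\qquad R_l=4M^3r_{l-1},\qquad \sigma=R_l/\delta_l=4M^{55}. \tag{3.3}$$

A *cluster of level $l$* is a connected component of the graph that joins $i$ and $j$ whenever $\|s^{ij}\|\le r_l$. Its diameter is at most $Mr_l$, and points in different clusters of level $l$ are more than $r_l$ apart.

Choose $l_0<l_1$ so that level $l_0$ has one cluster and level $l_1-1$ consists of singletons. The clusters of levels $l_0,\dots,l_1$, each labelled by its level, form a finite rooted tree. For a node $v$, let $l(v)$ be its level and $v'$ its parent. Choose an index $i(v)\in v$ and write $x^v=(\xi^v,\eta^v,\omega^v)=x^{i(v)}$.

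Given unit vectors $b_v\in\mathbb R^6$, to be chosen in Proposition 2, define

$$\ell_v(x)=\begin{cases}\ell_{i(v)}(x)+M^2r_{l(v)}\,b_v^T(\eta-\eta^v),& l(v)<l_1,\\ \ell_{i(v)}(x),&l(v)=l_1.\end{cases}$$

By (3.2), every $i\in v$ satisfies

$$\|\nabla(\ell_v-\ell_i)\|\le2M^2r_{l(v)},\qquad |(\ell_v-\ell_i)(x^i)|\le2M^3r_{l(v)}^2. \tag{3.4}$$

For a node $v$ other than the root, put

$$\lambda_v=\ell_v-\ell_{v'},\qquad a_v=\nabla_\eta\lambda_v,\qquad A_v=\operatorname{span}\{a_v,a_{v'}\}\subset\mathbb R^6,$$

with the convention $a_{\rm root}=0$. Applying (3.4) to $v$ and $v'$ with $i=i(v)$ gives

$$\|\nabla\lambda_v\|\le4M^2r_{l(v)-1}=R_{l(v)}/M,\qquad |\lambda_v(x^v)|\le R_{l(v)}^2/M. \tag{3.5}$$

Finally, for a non-root node $v$ of level $l$, define the closed set

$$\Gamma_v=\bigcup_{i\in v}\Big(\xi^i+A_v+\{a\in A_{w(i)}:\ \|a\|\le4R_{l+1}\}\Big)\subset\mathbb R^6. \tag{3.6}$$

Here $w(i)$ is the child of $v$ that contains $i$, and the last summand is omitted if $v$ is a leaf. The set $\Gamma_v$ is invariant under translations by $A_v$. It will be the core of the tube that carries the correction $\lambda_v$.

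**Proposition 2.** *The vectors $b_v$ can be chosen so that*

$$\operatorname{dist}(\Gamma_v,\Gamma_w)>6\delta_l$$

*whenever $v$ and $w$ are distinct nodes of level $l$ with the same parent.*

*Proof.* Choose the $b_v$ independently and uniformly on the unit sphere. Fix $i\neq j$, and let $l$ be the first level at which they lie in different clusters $v\ni i$ and $w\ni j$. Then $v'=w'$, $l<l_1$, and $s=s^{ij}$ satisfies $\|s\|>r_l$. Let $\bar v\ni i$ and $\bar w\ni j$ be the clusters of level $l+1$, and put

$$e=\nabla_\eta(\ell_{\bar w}-\ell_{\bar v})=a_{\bar w}+a_w-a_v-a_{\bar v}.$$

The subspace

$$E^{ij}=\operatorname{span}\{e,\ a_{\bar v},\ a_{\bar w},\ a_v,\ a_{v'}\}$$

contains $A_v$, $A_w$, $A_{\bar v}$ and $A_{\bar w}$. By (3.6), it is enough to arrange that $\operatorname{dist}(s_\xi,E^{ij})>6\delta_l$ for all pairs.

By (3.2) and (3.4), the vector $e$ differs from $y_\eta-s_\xi$ by at most $4M^2r_{l+1}\le4M^{-26}\|s\|$. Hence $\|e\|\le2M\|s\|$, and (3.1) gives $\|s_\xi\wedge e\|\ge\frac12M^{-10}\|s\|^2$. Consequently,

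$$\operatorname{dist}(s_\xi,\operatorname{span}\{e\})\ge\tfrac14M^{-11}\|s\|. \tag{3.7}$$

Now adjoin $a_{\bar v},a_{\bar w},a_v,a_{v'}$ in this order, omitting the last if $v'$ is the root. At each step the current subspace $E$ has dimension at most four, and the new vector has the form

$$a=c-M^2r\,b,\qquad \|a\|\le4M^2r.$$

Here $b$ is, in turn, $b_v,b_w,b_{v'},b_{v''}$, and $r$ is the scale $r_k$ of the level $k$ of that node. Neither $c$ nor $E$ depends on this $b$.

Choose a unit vector $n\in\mathbb R^6$ orthogonal to $E$ and to $s_\xi$. By Lemma 3, conditionally on all the other random vectors, we have $|n^Ta|>M^{-3}\|a\|$ except with probability at most $4\sqrt6M^{-3}$. In the good case, let $h$ and $a^\perp$ be the projections of $s_\xi$ and $a$ on $E^\perp$. Then

$$\operatorname{dist}(s_\xi,E+\mathbb Ra)=\frac{\|h\wedge a^\perp\|}{\|a^\perp\|}\ge\frac{\|h\|\,|n^Ta|}{\|a\|}\ge M^{-3}\operatorname{dist}(s_\xi,E).$$

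There are at most four steps for each pair, so the total failure probability is at most $8\sqrt6/M<1$. For a successful choice, (3.7) yields

$$\operatorname{dist}(s_\xi,E^{ij})\ge\tfrac14M^{-23}r_l>6\delta_l .\qquad\square$$

Fix such a choice. For a non-root node $v$ of level $l$, let $\chi_v$ be the convolution of the indicator of $\{\xi:\operatorname{dist}(\xi,\Gamma_v)\le2\delta_l\}$ with a standard mollifier of radius $\delta_l$. It has the following properties:

- $0\le\chi_v\le1$, and $\chi_v$ is invariant under translations by $A_v$;
- $\chi_v=1$ where $\operatorname{dist}(\xi,\Gamma_v)\le\delta_l$, and $\chi_v=0$ where this distance is at least $3\delta_l$;
- its derivatives of order $k=1,2$ are bounded by $C\delta_l^{-k}$.

Let $\beta:\mathbb R^N\to[0,1]$ be a smooth radial function, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$, with $\|\nabla\beta\|,\|\nabla^2\beta\|\le C$. Let $\Pi_v$ be the orthogonal projector on $\operatorname{span}\{a_v\}$, and put

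$$P_v(\xi,\eta,\omega)=\big(\xi,\ \Pi_v\eta+\sigma^{-1}(I-\Pi_v)\eta,\ \omega\big).$$

We define

$$u_v(x)=\chi_v(\xi)\,\beta\!\left(\frac{P_v(x-x^v)}{R_l}\right)\lambda_v(x),\qquad \psi=q+\ell_{\rm root}+\sum_{v\ne\rm root}u_v. \tag{3.8}$$

On the support of $u_v$,

$$\operatorname{dist}(\xi,\Gamma_v)\le3\delta_l,\qquad \|\xi-\xi^v\|\le2R_l,\qquad \|x-x^v\|\le2\sigma R_l,\qquad |\lambda_v(x)|\le3R_l^2/M. \tag{3.9}$$

The last bound follows from (3.5), because $P_v$ is symmetric and $P_v\nabla\lambda_v=\nabla\lambda_v$.

**Proposition 3.** *Let $v$ and $w$ be non-root nodes.*

*(i) If $w$ is a proper descendant of $v$, then $\chi_v(\xi)=1$ in a neighborhood of $\operatorname{supp}u_w$.*

*(ii) If, in addition, $l(w)\ge l(v)+2$, then $u_v=\lambda_v$ in a neighborhood of $\operatorname{supp}u_w$.*

*(iii) If $v\ne w$ and neither is a descendant of the other, then $u_v$ and $u_w$ have disjoint supports.*

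*(iv) In a neighborhood of $x^i$ we have $\psi=q+\ell_i$.*

*Proof.* Write $l=l(v)$. From (3.3),

$$4R_{l+2}+3\delta_{l+1}=(16M^{-25}+3M^{-52})r_l<\delta_l. \tag{3.10}$$

(i) Let $x\in\operatorname{supp}u_w$. We show that $\operatorname{dist}(\xi,\Gamma_v)<\delta_l$. If $l(w)\ge l+2$, this follows from $\xi^w\in\Gamma_v$ and $\|\xi-\xi^w\|\le2R_{l+2}$.

If $w$ is a child of $v$, then (3.6), (3.9) and (3.10) give

$$\xi=\xi^i+a+e,\qquad i\in w,\quad a\in A_w,\quad \|e\|\le4R_{l+2}+3\delta_{l+1}<\delta_l.$$

Moreover,

$$\|a\|\le\|\xi-\xi^w\|+\|\xi^w-\xi^i\|+\|e\|\le2R_{l+1}+Mr_{l+1}+\delta_l\le4R_{l+1}.$$

Thus $\xi^i+a\in\Gamma_v$, as required.

(ii) On $\operatorname{supp}u_w$,

$$\|x-x^v\|\le2\sigma R_{l+2}+Mr_l=8R_l/M+Mr_l<R_l .$$

Since $\|P_v\|\le1$, the second cutoff in $u_v$ also equals $1$ near this support.

(iii) There are distinct nodes $v_1,w_1$ with a common parent such that $v$ equals or descends from $v_1$, and $w$ equals or descends from $w_1$. Let $k$ be their level. By (3.9) and the proof of (i), the $\xi$-projections of the two supports lie within $3\delta_k$ of $\Gamma_{v_1}$ and $\Gamma_{w_1}$, respectively. They are disjoint by Proposition 2.

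(iv) If $i\in v$, then $\xi^i\in\Gamma_v$ and $\|x^i-x^v\|\le Mr_l<R_l$. Hence $u_v=\lambda_v$ near $x^i$. If $i\notin v$, apply the argument of (iii) with $w$ the leaf containing $i$. Since $\xi^i\in\Gamma_{w_1}$, it shows that $x^i\notin\operatorname{supp}u_v$. Near $x^i$, the sum in (3.8) therefore telescopes to $\ell_i-\ell_{\rm root}$. □

The Hessians of the $u_v$ can be large. At each point, however, they become small after a change of variables that preserves $q$.

**Proposition 4.** *If $M_0$ is large enough, then $\nabla^2\psi(x)\in\mathcal B(\nu,M^{-111},M^{111})$ for every $x$.*

*Proof.* If $x$ lies in none of the supports, then $\nabla^2\psi(x)=Q$. Otherwise, by Proposition 3(iii), the nodes whose supports contain $x$ lie on one branch of the tree. Let $v$ be the deepest of them. By Proposition 3(ii),

$$\nabla^2\psi(x)=Q+\nabla^2u_v(x)+\nabla^2u_{v'}(x),$$

where the last term is omitted if $v'$ is the root.

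Let $\Pi$ be the orthogonal projector on $A_v$, and define the symmetric linear map

$$D(\xi,\eta,\omega)=\big(\Pi\xi+\sigma^{-1}(I-\Pi)\xi,\ \ \Pi\eta+\sigma(I-\Pi)\eta,\ \ \omega\big).$$

It satisfies $DQD=Q$ and $\|D\|=\|D^{-1}\|=\sigma$.

Let $w\in\{v,v'\}$ be a non-root node with $x\in\operatorname{supp}u_w$, and put $R=R_{l(w)}$. We estimate the three factors of $h\mapsto u_w(x+Dh)$ at $h=0$.

- Since $a_w\in A_v$, we have $\|D\nabla\lambda_w\|\le\|\nabla\lambda_w\|$. By (3.5) and (3.9), the affine factor has modulus at most $3R^2/M$ and gradient of norm at most $R/M$.
- The same inclusion gives $\|P_wD\|\le1$. Thus the factor containing $\beta$ has derivatives of order $k\le2$ bounded by $CR^{-k}$.
- If $w=v'$, the factor $\chi_w$ equals $1$ near $h=0$, by Proposition 3(i). If $w=v$, invariance under $A_v$ shows that it equals $\chi_v(\xi+\sigma^{-1}(I-\Pi)h_\xi)$. Its derivatives of order $k\le2$ are therefore bounded by $C(\sigma\delta_{l(v)})^{-k}=CR^{-k}$.

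The product rule gives $\|D\nabla^2u_w(x)D\|\le C/M$. For a sufficiently large absolute constant $M_0$, it follows that

$$\|D\nabla^2\psi(x)D-Q\|\le\tfrac12 .$$

By Sylvester's law of inertia, $\nabla^2\psi(x)$ has $\nu$ negative eigenvalues. Both this matrix and its inverse have norm at most $2\sigma^2=32M^{110}\le M^{111}$. □

Propositions 1–4 lead to the interpolation theorem.

**Theorem 1.** *There is an absolute constant $M_0$ with the following property. Let $N\ge12$ and $6\le\nu\le N-6$. Let $(x^i,\varphi^i,p^i,B^i)_{i=1}^T$ be $K$-admissible of index $\nu$, and put $M=\max\{2K,T,N,M_0\}$. Then there is $\varphi\in C^\infty(\mathbb R^N)$, quadratic outside a compact set, such that*

$$\nabla\varphi\in\mathcal S(\nu,M^{-111},M^{111})$$

*and, in a neighborhood of each $x^i$,*

$$\varphi(x)=\varphi^i+(p^i)^T(x-x^i)+\tfrac12(x-x^i)^TB^i(x-x^i). \tag{3.11}$$

*Proof.* The function $\psi$ is quadratic outside a compact set and has the required Hessian bounds. By Proposition 3(iv), it satisfies (3.11), with $Q$ in place of $B^i$, on disjoint balls around the points $x^i$. In each ball, replace the quadratic term by $g(x-x^i)$. Here $g$ is given by Lemma 4 with $B_0=B^i$, $B_1=Q$ and $r$ smaller than the radius of the ball. The new Hessians belong to $\mathcal B(\nu,M^{-1},M)$. □

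**Remark 1.** By Lemma 2, Theorem 1 applies to the values of *any* bi-Lipschitz map at $T$ points, whether or not its Jacobian is symmetric. So, for these signatures and up to a polynomial change in $\kappa$, symmetry places no restriction on a finite sample of $F$. Some condition on $\nu$ is necessary, since for $\nu=0$ the data must satisfy the curvature condition $(s^{ij})^Ty^{ij}>0$.

## 4. Complexity analysis

A *deterministic method* is given $N,\nu,\mu,L$ and starts at $x^1=0$. An evaluation at $x^k$ returns $F(x^k)$ and the derivatives of $F$ of every order at $x^k$. The point $x^{k+1}$ is an arbitrary function of the previous answers. Line search trials and finite difference points count as evaluation points, and so does the final output.

We first build a resisting oracle in the sense of [6] for planar systems without symmetry. It adapts the hidden path of Hirsch, Papadimitriou and Vavasis [8] to bi-Lipschitz maps.

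**Proposition 5.** *Let $T\ge1$ and $m=2T+4$. Any $T$ adaptively chosen queries in $\mathbb R^2$ can be answered, one at a time, so that the following hold. All answers have norm at least $1/2$. They are values of a single map $G:\mathbb R^2\to\mathbb R^2$ with $\|G(0)\|=1$, and both $G$ and $G^{-1}$ are $12m^4$-Lipschitz.*

*Proof.* Write points of the plane as $(t,z)$. Define

$$\tau(t)=(1-\tfrac1m)\max\{0,\min\{t,2m-t\}\},\qquad \rho(z)=\min\{1,\max\{0,2-2|z|\}\},$$

$$\Phi(t,z)=(t-\rho(z)\tau(t),\ z).$$

The first component of $\Phi$ increases in $t$ with slope in $[1/m,2]$ and is $2m$-Lipschitz in $z$. Hence $\Phi$ and $\Phi^{-1}$ are $3m^2$-Lipschitz.

For a $3T$-Lipschitz function $\gamma$ that vanishes on $(-\infty,2]$, put

$$\Psi(t,z)=(t,z+\gamma(t)),\qquad G_\gamma=\Psi\circ\Phi\circ\Psi^{-1}-(1,0).$$

Both $\Psi$ and $\Psi^{-1}$ are $2m$-Lipschitz. Thus $G_\gamma$ has the required Lipschitz bounds, and $G_\gamma(0)=(-1,0)$. It has three further properties.

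(a) The value $G_\gamma(t,z)$ depends only on the restriction of $\gamma$ to $(-\infty,t]$, because $\Phi$ does not increase the first coordinate.

(b) If $|z-\gamma(t)|\ge1$, then $G_\gamma(t,z)=(t-1,z)$.

(c) If $\|G_\gamma(t,z)\|<1/2$, then $|z-\gamma(t)|<1/2$ and $t>m/2$.

To see (c), let $t_1$ be the first coordinate of $\Phi(\Psi^{-1}(t,z))$. Then $t_1\in(\frac12,\frac32)$, so $\gamma(t_1)=0$ and the second component of $G_\gamma(t,z)$ is $z-\gamma(t)$. This gives the first inequality, and hence $t_1=t-\tau(t)$. The function $t-\tau(t)$ is increasing and equals $1/2$ at $m/2$, which gives the second.

The oracle constructs $\gamma$ from left to right. It keeps an integer $k$, initially $2$, such that $\gamma$ is already defined on $(-\infty,k]$. It also keeps a list of *deferred* queries, with two invariants: no deferred query has $t\in(k,k+1]$, and every deferred query with $t\le k$ satisfies $|z-\gamma(t)|\ge1$. A query $(t,z)$ is treated as follows.

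- If $t\le k$, answer $G_\gamma(t,z)$, which is determined by (a).
- If $t>k+1$, answer $(t-1,z)$ and add the query to the list.
- If $k<t\le k+1$, choose $h\in\{0,3,\dots,3T\}$ at distance at least $1$ from the $z$-coordinates of all deferred queries. This is possible because each query excludes at most one value. Let $k'\ge k+1$ be the smallest integer such that no deferred query has its first coordinate in $(k',k'+1]$. Extend $\gamma$ linearly to the value $h$ on $[k,k+1]$ and by the constant $h$ on $[k+1,k']$. Replace $k$ by $k'$ and answer $G_\gamma(t,z)$.

These rules preserve the invariants. Every unit interval crossed by $k$ contains the first coordinate of a query, so $k\le T+2=m/2$ throughout.

After the last query, choose $h$ once more. Extend $\gamma$ linearly to $h$ on $[k,k+1]$ and by the constant $h$ afterwards. Every deferred query now satisfies $|z-\gamma(t)|\ge1$. By (a) and (b), all answers are values of $G=G_\gamma$. Every query is either deferred or has $t\le m/2$, so by (c) every answer has norm at least $1/2$. □

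**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge12$, $6\le\nu\le N-6$, $0<\mu\le L$ and $\kappa=L/\mu$. Let $T$ be an integer with $1\le T\le c\,\kappa^{1/1332}$. For every deterministic method that evaluates $F$ and its derivatives, there is $F\in\mathcal S(\nu,\mu,L)$ with $F(0)\neq0$ such that*

$$\|F(x^k)\|\ge\tfrac12\|F(0)\|,\qquad k=1,\dots,T. \tag{4.1}$$

*Proof.* Multiplying $F$ by a known constant, we may assume that $\mu=\kappa^{-1/2}$ and $L=\kappa^{1/2}$. Fix $B\in\mathcal B(6,1,1)$ of order $12$. Let $\Lambda$ be the sign matrix of order $N-12$ from section 3. Write $x=(\bar x,\omega)$ with $\bar x\in\mathbb R^{12}$.

Run the method for $T$ evaluations. At a query $x$, obtain $G(x_1,x_2)$ from the oracle of Proposition 5. Report the value

$$\big(G(x_1,x_2),\ x_3,\dots,x_{12},\ \Lambda\omega\big),$$

the Jacobian $\operatorname{diag}(B,\Lambda)$, and zero for all higher derivatives. The first reported value has norm $1$, and all reported values have norm at least $1/2$.

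Consider the distinct points among $\bar x^1,\dots,\bar x^T$, together with the first twelve components of their answers. They satisfy (2.2) with constant $12m^4$. By Lemma 2, we can supply values $\varphi^i$ so that these data, with $B^i=B$, are $K$-admissible of index $6$, where

$$K=12m^4T^2\le12\cdot6^4\,T^6 .$$

Apply Theorem 1 in $\mathbb R^{12}$. Its parameter satisfies $M\le C_1T^6$, where $C_1=\max\{24\cdot6^4,M_0\}$. With $c=C_1^{-1/6}$ we obtain $M^{222}\le\kappa$. Therefore

$$F(x)=(\nabla\varphi(\bar x),\Lambda\omega)$$

belongs to $\mathcal S(\nu,\mu,L)$. By (3.11), its value and all its derivatives at each query agree with the reported ones. Since the method is deterministic, it makes the same $T$ queries when applied to $F$. This proves (4.1). □

**Remark 2.** Theorem 2 excludes every bound of the form $C(N)(1+\log\kappa)^{d(N)}$ on the class (1.2), whatever the functions $C$ and $d$. It covers deterministic Newton, Gauss–Newton, BFGS, tensor and homotopy methods, with any line search or trust region based on (1.3). In particular, it covers the methods of [1–3]. We have not tried to optimize the exponent.

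**Remark 3.** The system constructed above has bounded Jacobian and bounded higher derivatives, and its merit function has compact level sets. However, the Lipschitz constant of $J$ is not bounded in terms of $\kappa$. Theorem 2 makes no assertion about classes in which that constant is prescribed. It also does not cover randomized methods, or methods that can evaluate the potential $\varphi$.

## 5. Systems with a fixed splitting

We now show that indefiniteness alone does not cause the lower bound. Let $F\in\mathcal S(\nu,\mu,L)$. Suppose there is an orthogonal decomposition $\mathbb R^N=E_+\oplus E_-$, independent of $x$, such that

$$\pm\, s^TJ(x)s\ge\mu\|s\|^2\qquad\text{for all }s\in E_\pm\text{ and all }x. \tag{5.1}$$

Let $W$ be the reflection that equals $\pm I$ on $E_\pm$. By symmetry of $J$, the mixed terms in $(Ws)^TJs$ cancel, so $(Ws)^TJs\ge\mu\|s\|^2$ for all $s$. Integrating from the root $x^*$, we get

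$$F(x)^TW(x-x^*)\ge\mu\|x-x^*\|^2,\qquad \|F(x)\|\le L\|x-x^*\|,\qquad \|W\|\le1. \tag{5.2}$$

When $W$ is unknown, (5.2) gives no cutting plane for $x^*$. It does give one for the pair $(W,Wx^*)$, and we apply the center of gravity method [6] to this pair.

**Lemma 5.** [16] *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

Assume $F(0)\ne0$. Replacing $F(x)$ by $F(dx)/d$, with $d=\|F(0)\|/\mu$, we may suppose that $\|F(0)\|=\mu$. Then (5.2) gives $\|x^*\|\le1$. Pairs $(V,b)\in\mathbb R^{N\times N}\times\mathbb R^N$ carry the Euclidean norm of their entries.

**Algorithm 1.** Given $\epsilon\in(0,1)$, let $\Omega_0$ be the ball of radius $2\sqrt N$ about the origin in the space of pairs, and let $k=0$.

**Step 1.** Choose $(V^k,b^k)$, with $V^k$ nonsingular, such that every half-space whose boundary passes through this pair contains at most $2/3$ of the volume of $\Omega_k$.

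**Step 2.** Solve $V^kx^k=b^k$ and evaluate $F(x^k)$. If $\|F(x^k)\|\le\epsilon\|F(0)\|$, stop.

**Step 3.** Set $\Omega_{k+1}=\{(V,b)\in\Omega_k:\ F(x^k)^T(Vx^k-b)\ge0\}$.

**Step 4.** Increase $k$ by one and return to Step 1.

Step 1 is possible whenever $\Omega_k$ has an interior point. Indeed, $1-1/e<2/3$, so by Lemma 5 and continuity every pair close enough to the centroid has the volume property, and nonsingular matrices are dense.

**Theorem 3.** *Suppose that (5.2) holds for all $x$, with some matrix $W$ that need not be known. In particular, this is the case under (5.1). Then Algorithm 1 stops after at most*

$$2+3N(N+1)\ln\frac{6\sqrt N\,\kappa^2}{\epsilon}$$

*evaluations of $F$, including the one at the origin.*

*Proof.* Put $\delta=\epsilon/(3\kappa^2)$, and let $U$ be the ball of radius $\delta$ about $(W,Wx^*)$. Its center has norm at most $\sqrt{N+1}$, so $U\subset\Omega_0$.

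Suppose that the algorithm does not stop at $x^k$, and put $r=\|x^k-x^*\|$. Then $Lr>\epsilon\mu$, so $r>\epsilon/\kappa$ and

$$\delta\kappa(r+2)=\frac{\epsilon}{3\kappa}(r+2)\le r.$$

For $(V,b)\in U$, it follows from (5.2) that

$$F(x^k)^T(Vx^k-b)\ge\mu r^2-Lr\,\delta(\|x^k\|+1)\ge\mu r\big(r-\delta\kappa(r+2)\big)\ge0 .$$

Thus $U\subset\Omega_k$ as long as the algorithm runs.

Each cut is a proper half-space, because $F(x^k)\ne0$, and its boundary passes through $(V^k,b^k)$. After $k$ cuts, comparing volumes gives

$$\left(\frac{\delta}{2\sqrt N}\right)^{N(N+1)}\le\left(\frac23\right)^k .$$

Since $1/\ln(3/2)<3$, the bound follows. □

Theorem 3 counts evaluations only. It does not bound the arithmetic cost of Step 1.

## 6. Conclusions

With at least six eigenvalues of each sign, the secant conditions of Definition 1 characterize finite samples of symmetric, uniformly nonsingular systems, up to a polynomial loss in the condition number. As a consequence, deterministic methods that use $F$ and its derivatives need a power of $\kappa$ on the class (1.2), already in twelve variables. Logarithmic dependence on $\kappa$ is recovered when one splitting into positive and negative subspaces is valid everywhere, even if it is unknown.

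It remains open whether the lower bound holds for randomized methods, with access to the potential, or with a polynomially bounded Lipschitz constant for $J$. The cases $1\le\min\{\nu,N-\nu\}\le5$ and the best exponent are also open.
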